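\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,booktabs,enumitem}
\setlist[enumerate,1]{label=(\roman*),font=\upshape}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Khyp}{Assumption}
\renewcommand{\theKhyp}{K\arabic{Khyp}}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon_n}
\newcommand{\dd}{\mathsf d}

\title{\Large Estimation of Bergomi Models from Option Prices at Two Maturities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
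\maketitle

\section{Introduction}

Forward variance models \cite{Bergomi} describe volatility through the motion of a whole term structure. A kernel specifies how strongly each maturity responds to a shock. An exponential kernel gives the classical one-factor Bergomi model. A power law gives the rough Bergomi model \cite{BFG}, which was proposed in response to the evidence in \cite{GJR}. Returns of the underlying asset carry limited information about the kernel: in the model of \cite{CHLRS}, the minimax rate for the Hurst index $H$ from $n$ returns is $n^{-1/(4H+2)}$. Option prices give access to the term structure itself, but only at the listed maturities. We show that two maturities are enough to recover the model, and we determine how accurately its main features can be estimated.

Under a martingale measure, the forward variance for maturity $u$ follows
\[
dV_t^u=V_t^u\,k(u-t)\,dW_t,\qquad V_0^u=v(u),
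\]
where $W$ is a one-dimensional Brownian motion. The kernel $k$ and the initial curve $v$ are both unknown. Our main example is
\begin{equation}\label{eq:power}
k(x)=\eta(x+\zeta)^{H-1/2}.
\end{equation}
For $\zeta=0$ this is the rough Bergomi model. For $\zeta>0$ the spot variance is a semimartingale. The cumulative forward variance $I_t^T=\int_t^TV_t^u\,du$ is the price of a portfolio of options expiring at $T$ \cite{BJN}.

Fukasawa and Tomita \cite{FT} introduced the problem of estimating a parametric kernel from high-frequency observations of $I_t^{T_j}$ and proved a central limit theorem at rate $n^{-1/2}$. Tomita \cite{Tomita} constructed a marginal composite likelihood which attains the same rate for singular kernels. That paper is our starting point. It takes differences across neighbouring maturities, which removes the drift:
\begin{equation}\label{eq:J}
J_t=I_t^{T_2}-I_t^{T_1},\qquad
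\frac{dJ_t}{J_t}=\sigma_t\,dW_t,\qquad
\sigma_t=\frac{\int_{T_1}^{T_2}k(u-t)V_t^u\,du}{\int_{T_1}^{T_2}V_t^u\,du}.
\end{equation}
When $T_2-T_1$ tends to zero, the unobserved curve cancels from $\sigma_t$.

Both papers therefore need the maturity mesh to vanish, even for consistency. Their theory also assumes exact prices and a finite-dimensional family of kernels. The first requirement is the most serious, because sampling more often does not create new maturities. A fixed number of maturities is treated by F\'eron, Gruet and Hoffmann \cite{FGH} in a two-factor Heath--Jarrow--Morton model. There the curve is observed at points, so no hidden curve enters the volatility as it does in \eqref{eq:J}.

We keep $T_1$ and $T_2$ fixed and observe only the scalar process $J$, at $n$ times and possibly with noise. Its volatility is an average of an unknown kernel against an unknown random curve, and the two must be separated along a single path.

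Our first step is to invert the model. For each candidate pair $(k,v)$, exactly one driving path reproduces the path of $J$. Each candidate thus predicts the volatility of $J$, and we select the one whose predictions fit best. The main problem is to deduce that this candidate is close to the truth. Formally, differentiating $J_t$ with respect to the Brownian path near time $t$ produces the moments
\begin{equation}\label{eq:intro-moments}
\int_{T_1}^{T_2}\bigl(k^{\alpha_0}(k')^{\alpha_1}\cdots(k^{(q)})^{\alpha_q}\bigr)(u-t)\,V_t^u\,du .
\end{equation}
The kernel \eqref{eq:power} satisfies
\begin{equation}\label{eq:ode}
(k')^2=\bigl(\tfrac12-H\bigr)\bigl(kk''-(k')^2\bigr),
\end{equation}
so two of these moments determine $H$, whatever the curve may be.

The usual tool for passing from a small semimartingale to small coefficients is the Norris lemma \cite{Norris}. Each application of it loses a power, which would destroy the rate. Our main technical result, Lemma~\ref{lem:stability}, is a substitute for mixtures of exponential martingales. It loses only a power of $\log n$ per derivative, up to order $\log n$, and holds for all candidates at once.

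To summarize the consequences, write $L=\log n$ and $L_2=\log\log n$, and let $\beta\in[0,1]$ be the H\"older exponent of $v$. The value $\beta=0$ imposes no regularity. Let $\eps$ be the parametric rate, of order $n^{-1/2}$ for exact prices and $n^{-1/4}$ under noise of fixed size.

\begin{center}
\begin{tabular}{lll}
\toprule
Quantity & Upper bound & Minimax lower bound\\
\midrule
$H$ & $\eps L^C$ & $c\,\eps$\\
$\eta$, for rational $H$ & $\eps L^C$ & $c\,\eps$\\
$\eta$, for irrational non-Liouville $H$ & $\eps\exp(L^{1-c})$ & $\eps\exp(L^{1/4})$\\
nonparametric $k$, and the shift $\zeta$ & $L^{-2-2\beta}L_2^C$ & $c\,L^{-2-2\beta}$\\
the curve $v$ on $[T_1,T_2]$ & $L^{-\beta}L_2^C$ & $c\,L^{-\beta}$\\
\bottomrule
\end{tabular}
\end{center}

Thus the rate that \cite{Tomita} obtains for $H$ from a dense maturity grid is attained, up to logarithms, from one contract. For $\beta>0$, the same contract determines the whole kernel and the whole curve between the two maturities. The slow nonparametric rate for the kernel is caused by a single degree of freedom, translation of its argument. Finally, the rate for the volatility of volatility depends on the arithmetic of $H$: the parametric rate for $\eta$ is attainable up to a power of $\log n$ if and only if $H$ is rational.

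These are results on rates. We do not prove a limit distribution or optimize the powers of the logarithms, and the estimator is a finite search that is not designed for fast computation.

\section{Notation and assumptions}

For a function $w$ on $[0,1]$, put $\|w\|_t=\sup_{s\le t}|w_s|$ and $\|w\|=\|w\|_1$. We fix constants $A\ge2$, $r>0$ and $\beta\in[0,1]$. The letters $c,C$ denote positive constants that may change between occurrences. They do not depend on $n$, on the noise level or, unless stated otherwise, on the parameter. Inequalities involving $n$ are asserted for all sufficiently large $n$. We keep the notation $L=\log n$ and $L_2=\log L$.

\subsection{Observation scheme}

Fix $1<T_1<T_2$. The maturities and the times to maturity range over
\[
\cU=[T_1,T_2],\qquad \cX=[T_1-1,T_2].
\]
With $X_t=\log J_t$, the data are
\[
y_i=X_{i/n}+\varsigma_n\nu_i,\qquad i=0,\dots,n,
\]
where the $\nu_i$ are independent standard normal variables, independent of $W$. The noise level $\varsigma_n\in[0,1]$ is known and may be zero. Set
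\[
b=\max\{1,\lceil\varsigma_n\sqrt n\,\rceil\},\qquad
\eps=\sqrt{b/n}\asymp n^{-1/2}+\varsigma_n^{1/2}n^{-1/4}.
\]
This is the optimal rate for the constant volatility of a Brownian motion observed in the same way \cite{GJ}.

\begin{rem}
In \cite{Tomita} the maturities lie inside the observation period. Given any fixed grid with at least two positive maturities, one may choose two of them, keep an initial time window that ends before the first, and rescale time. Our upper bounds therefore apply to every such grid. The lower bounds concern the single contract $J$, observed away from its expiry.
\end{rem}

\subsection{Assumptions on the kernel}

The kernel belongs to a known class $\cK$. The following assumption is in force throughout.

\begin{Khyp}\label{K1}
Every $k\in\cK$ is holomorphic and bounded by $A$ on $\{z\in\mathbb C\mid\operatorname{dist}(z,\cX)<r\}$, is real on the real axis, and satisfies $k\ge1/A$ on $\cX$.
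\end{Khyp}

Nothing is required at the origin, where $k$ may be singular. The next two assumptions are used only where they are mentioned.

\begin{Khyp}[Monotonicity]\label{K2}
Every $k\in\cK$ satisfies $k'\le-1/A$ on $\cX$.
\end{Khyp}

\begin{Khyp}[Power laws]\label{K3}
The class $\cK$ consists of the kernels \eqref{eq:power} with $\eta$, $H$ and $\zeta$ in compact intervals $\cI_\eta\subset(0,\infty)$, $\cI_H\subset(0,1/2)$ and $\cI_\zeta\subset[0,\infty)$. Each interval may be a single point.
\end{Khyp}

With $r=(T_1-1)/2$ and $A$ large, Assumption~\ref{K3} implies the other two. Every nonconstant completely monotone kernel also satisfies \ref{K1} and \ref{K2} for some $A$.

\subsection{The forward variance model}

Let $\cV$ be the set of Borel functions $v:\cU\to[1/A,A]$ such that $|v(u)-v(u')|\le A|u-u'|^\beta$ for $u\ne u'$. The parameter is $\theta=(k,v)\in\Theta=\cK\times\cV$, and its true value is $\theta_0=(k_0,v_0)$. A statement holds \emph{with high probability} if it holds on events whose probabilities tend to one uniformly in $\theta_0\in\Theta$.

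For a bounded Borel path $w$, real or complex, define
\begin{align}
Y_t^k(u;w)&=k(u-t)w_t+\int_0^tk'(u-s)w_s\,ds-\frac12\int_0^tk(u-s)^2ds,\label{eq:Y}\\
F_t^\theta(w)&=\int_\cU e^{Y_t^k(u;w)}v(u)\,du.\notag
\end{align}
For real $w$, put also
\[
S_t^\theta(w)=\frac1{F_t^\theta(w)}\int_\cU k(u-t)e^{Y_t^k(u;w)}v(u)\,du\in[1/A,A].
\]
For $w=W$, the first two terms of \eqref{eq:Y} add up to $\int_0^tk(u-s)\,dW_s$. Hence
\[
V_t^u=v_0(u)e^{Y_t^{k_0}(u;W)},\qquad J_t=F_t^{\theta_0}(W),\qquad \sigma_t=S_t^{\theta_0}(W),
\]
and $dX_t=\sigma_t\,dW_t-\frac12\sigma_t^2\,dt$. We compare parameters by the pseudodistances
\[
\dd_R(\theta,\tilde\theta)=\sup\bigl\{|F_t^\theta(w)-F_t^{\tilde\theta}(w)|\bigm| 0\le t\le1,\ w\text{ complex},\ \|w\|\le R\bigr\}.
\]

\section{Statement of results}

\subsection{The implied driving path}

The representation \eqref{eq:Y} contains no stochastic integral. As in the Doss--Sussmann method \cite{Doss,Sussmann}, this allows us to work path by path.

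\begin{pro}\label{pro:inverse}
Let $\theta\in\Theta$.
\begin{enumerate}
\item For every real bounded Borel path $x$ there is a unique real bounded Borel path $w=\Phi^\theta(x)$ with $\log F_t^\theta(w)=x_t$ for all $t$. It is continuous if $x$ is. With $\Sigma_t^\theta(x)=S_t^\theta(\Phi^\theta(x))$,
\begin{align}
\|\Phi^\theta(x)-\Phi^\theta(\tilde x)\|_t+\|\Sigma^\theta(x)-\Sigma^\theta(\tilde x)\|_t&\le C\|x-\tilde x\|_t,\label{eq:lip}\\
|\Sigma_t^\theta(x)-\Sigma_s^\theta(x)|&\le C|x_t-x_s|+C|t-s|(1+\|x\|).\label{eq:modulus}
\end{align}
\item Put $W^\theta=\Phi^\theta(X)$, $\sigma^\theta=\Sigma^\theta(X)$ and $\rho^\theta=\sigma/\sigma^\theta$. Then
\begin{equation}\label{eq:implied}
W_t^\theta=W_0^\theta+\int_0^t\rho_s^\theta\,dW_s+\int_0^t\mu_s^\theta\,ds,
\end{equation}
where $|\mu^\theta|\le C|\rho^\theta-1|$ and $|W_0^\theta|\le A|X_0-\log\int_\cU v|$.
\end{enumerate}
\end{pro}

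\begin{proof}
As a function of the single value $w_t$, the quantity $\log F_t^\theta(w)$ has derivative in $[1/A,A]$. Solving for that value turns the equation into $w_t=\Psi_t(x_t,w)$, where $\Psi_t(a,w)$ is continuous in $(t,a)$ and
\begin{equation}\label{eq:Psi}
|\Psi_t(a,w)-\Psi_t(\tilde a,\tilde w)|\le A|a-\tilde a|+C\int_0^t|w_s-\tilde w_s|\,ds.
\end{equation}
Picard iteration and Gronwall's lemma give existence, uniqueness, continuity and the bound for $\Phi^\theta$. Comparison with $w=0$ gives $\|\Phi^\theta(x)\|\le C(1+\|x\|)$.

The mean of a bounded function under the probability measure proportional to $e^{Y(u)}v(u)\,du$ is Lipschitz in $Y$ for the supremum norm, because its directional derivative is a covariance. This gives the bound for $\Sigma^\theta$ in \eqref{eq:lip}. Moreover,
\[
|Y_t^k(u;w)-Y_s^k(u;w)-k(u-t)(w_t-w_s)|\le C|t-s|(1+\|w\|).
\]
Since $k\ge1/A$, this bounds $|w_t-w_s|$ by the right side of \eqref{eq:modulus}, and then yields \eqref{eq:modulus} itself.

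By \eqref{eq:lip}, the continuous process $W^\theta$ is adapted. By the implicit function theorem, $(t,a)\mapsto\Psi_t(a,W^\theta)$ is an adapted $C^{1,2}$ field. It\^o's formula shows that $W_t^\theta=\Psi_t(X_t,W^\theta)$ is an It\^o process driven by $W$. Applying the formula again, now to $J_t=F_t^\theta(W^\theta)$, we obtain
\[
\sigma_t\,dW_t=\sigma_t^\theta\,dW_t^\theta+\tfrac12\kappa_t\bigl(d\langle W^\theta\rangle_t-dt\bigr),
\]
where $\kappa_t\le A^2$ is a weighted mean of $k(u-t)^2$. Thus \eqref{eq:implied} holds with $\mu^\theta=\kappa(1-(\rho^\theta)^2)/(2\sigma^\theta)$. The bound on $W_0^\theta$ is \eqref{eq:Psi} at $t=0$.
\end{proof}

\subsection{The estimator and its rates of convergence}

We remove the noise by averaging over blocks, as in \cite{PV}. Let $m=\lfloor n/(2b)\rfloor$ and $s_l=2bl/n$. For $1\le l\le m$, let $\bar y_l^-$ and $\bar y_l^+$ be the averages of $y_i$ over the first and second halves of $\{2b(l-1)+1,\dots,2bl\}$. Define
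\[
Z_l=\frac{3bn}{2b^2+1}\Bigl[(\bar y_l^+-\bar y_l^-)^2-\frac{2\varsigma_n^2}{b}\Bigr].
\]
For exact prices, $Z_l$ is $n$ times a squared increment of $X$. Let $\hat X_t=\bar y_l^+$ for $s_l\le t<s_{l+1}$ and $l\ge1$, and let $\hat X_t=\bar y_1^+$ for $t<s_1$. The contrast is
\[
U_n(\theta)=\frac1m\sum_{l=1}^{m-1}\bigl(Z_{l+1}-\Sigma_{s_l}^\theta(\hat X)^2\bigr)^2+\Bigl(\hat X_0-\log\int_\cU v\Bigr)^2.
\]
Let $\Theta_n\subset\Theta$ be a $1/n$-net of $\Theta$ for $\dd_L$ of minimal cardinality. Lemma~\ref{lem:net} shows that $\log|\Theta_n|\le CL^2$. The estimator $\hat\theta=(\hat k,\hat v)$ is the first minimizer of $U_n$ in a fixed enumeration of $\Theta_n$.

For $\alpha\in\mathbb N_0^{q+1}$, write $|\alpha|=\sum_j\alpha_j$ and $k^{[\alpha]}=\prod_{j=0}^q(k^{(j)})^{\alpha_j}$, and set
\[
M_\alpha^\theta(t)=\int_\cU k^{[\alpha]}(u-t)\,e^{Y_t^k(u;W)}v(u)\,du.
\]
At $\theta=\theta_0$ these are the moments \eqref{eq:intro-moments}.

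\begin{thm}[Recovery of the hidden moments]\label{thm:moments}
For every $q\ge0$ there is a constant $C$ such that the following holds with high probability. We have $\|W^{\hat\theta}-W\|\le CL^3\eps$, and there is a time $\tau\in(0,1]$ for which
\[
|M_\alpha^{\hat\theta}(\tau)-M_\alpha^{\theta_0}(\tau)|\le L^{C(1+|\alpha|)}\eps
\qquad\text{for all }\alpha\in\mathbb N_0^{q+1}\text{ with }|\alpha|\le L.
\]
\end{thm}

The proof is in Appendix~\ref{app:B}. The time $\tau$ is random and need not be known. For a polynomial $Q$ in $q+1$ variables, write $Q[k]=Q(k,k',\dots,k^{(q)})$.

\begin{cor}[Nearly parametric rate]\label{cor:H}
Let $\psi:\cK\to\mathbb R$. Suppose that there are polynomials $Q_1,Q_2$ such that $Q_1[k]=\psi(k)Q_2[k]$ and $Q_2[k]\ge c$ on $\cX$ for every $k\in\cK$. Then, with high probability,
\[
|\psi(\hat k)-\psi(k_0)|\le L^C\eps.
\]
In particular, under Assumption~\ref{K3}, $|\hat H-H_0|\le L^C\eps$ with high probability.
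\end{cor}

\begin{proof}
Integrate the identity against $e^{Y_\tau^k(u;W)}v(u)\,du$. This expresses $\psi(k)$ as a ratio of two fixed linear combinations of the $M_\alpha^\theta(\tau)$. With high probability $\|W\|\le\log L_2$. Both combinations are then bounded by $L$, and the denominator is at least $1/L$, for every $\theta$. Theorem~\ref{thm:moments} gives the first claim. The second follows from \eqref{eq:ode}, since $kk''-(k')^2=(\frac12-H)\eta^2(x+\zeta)^{2H-3}$.
\end{proof}

\begin{rem}
The corollary covers the mean reversion speed $\lambda=-k'/k$ of the kernel $\eta e^{-\lambda x}$. It also covers both shape parameters of $\eta x^{H-1/2}e^{-\lambda x}$ on compact parameter sets with $H<1/2$. Indeed, with $g=k'/k$ one has $H-\frac12=-4(g')^3/(g'')^2$ and $\lambda=2(g')^2/g''-g$.
\end{rem}

The next result requires no parametric form.

\begin{thm}[Nonparametric recovery]\label{thm:np}
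Under Assumption~\ref{K2}, with high probability,
\[
\sup_\cX|\hat k-k_0|\le L_2^CL^{-2-2\beta},\qquad
\|\hat v-v_0\|_{L^2(\cU)}\le L_2^CL^{-\beta}.
\]
Moreover, there is a real number $s$ with $|s|\le L_2^CL^{-2-2\beta}$ such that
\[
\sup_\cX|\hat k-k_0(\cdot+s)|\le e^{-cL/L_2}.
\]
\end{thm}

An irrational number $\gamma$ is \emph{non-Liouville} if $\operatorname{dist}(j\gamma,\mathbb Z)\ge cj^{-C}$ for all integers $j\ge1$ and some $c,C>0$. The remaining irrationals form a set of Hausdorff dimension zero.

\begin{thm}[Volatility of volatility]\label{thm:eta}
Under Assumption~\ref{K3}, the following bounds hold with probability tending to one. The constants may depend on $H_0$.
\begin{enumerate}
\item If $H_0$ is rational, then $|\hat\eta-\eta_0|\le L^C\eps$.
\item If $H_0$ is irrational and non-Liouville, then $|\hat\eta-\eta_0|\le\exp(L^{1-c})\,\eps$.
\end{enumerate}
\end{thm}

In both cases the error is at most $n^{o(1)}\eps$. The estimator does not use the arithmetic nature of $H_0$. Theorems~\ref{thm:np} and~\ref{thm:eta} are proved in Appendix~\ref{app:C}.

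\begin{rem}
For fixed $\theta_0$, events of probability tending to one keep this property under any fixed equivalent measure. All the upper bounds therefore hold under the physical measure as well.
\end{rem}

\subsection{Lower bounds}

We call $\delta_n$ a \emph{lower bound} for a quantity $\psi(\theta)$ with values in a normed space if, for all large $n$,
\begin{equation}\label{eq:minimax}
\inf_{\tilde\psi}\sup_{\theta\in\Theta}P_\theta\bigl(|\tilde\psi-\psi(\theta)|\ge\delta_n\bigr)\ge\frac14 .
\end{equation}
The infimum runs over all estimators based on $y_0,\dots,y_n$.

\begin{thm}[Minimax lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{K3}, $c\,\eps$ is a lower bound for $H$ if $\cI_H$ has positive length, and for $\eta$ if $\cI_\eta$ has positive length.
\item The sequence $cL^{-\beta}$ is a lower bound for $v$ in $L^2(\cU)$. Suppose that Assumption~\ref{K2} holds and that $\cK$ contains the translates $k(\cdot+s)$ of some kernel for all small $s\ge0$. Then $cL^{-2-2\beta}$ is a lower bound for the kernel in the supremum norm on $\cX$.
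\item Suppose that Assumption~\ref{K3} holds, that $\cI_\eta$ has positive length, and that $\cI_H=\{H\}$ with $H$ irrational. Then \eqref{eq:minimax} holds for $\eta$ with $\delta_n=\exp(L^{1/4})\,\eps$ for infinitely many $n$. If $H$ is non-Liouville, it holds for all large $n$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:D}. Part (iii) and Theorem~\ref{thm:eta}(i) give the dichotomy between rational and irrational $H$ announced in the introduction. It is present even when $H$ is known.

\begin{rem}[The shift]\label{rem:shift}
The map $(\eta,H,\zeta)\mapsto k\in C(\cX)$ is injective. So is its derivative, since $1$, $\log(x+\zeta)$ and $1/(x+\zeta)$ are linearly independent. The map is therefore bi-Lipschitz on the compact parameter set. If $\cI_\zeta$ has positive length, Theorems~\ref{thm:np} and~\ref{thm:lower}(ii) show that the minimax rate for $\zeta$ is $(\log n)^{-2-2\beta+o(1)}$. This includes intervals containing $\zeta=0$, which the central limit theorem of \cite{Tomita} excludes when the shift is estimated. A contract observed away from expiry thus measures the exponent $H$ very accurately, but can exclude a smoothing of the singularity only down to a logarithmic time scale.

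For the kernel $\eta e^{-\lambda x}$, translation is a change of $\eta$. The same argument shows that the volatility of volatility in the classical Bergomi model has minimax rate $(\log n)^{-2-2\beta+o(1)}$, in contrast with Theorem~\ref{thm:eta}.
\end{rem}

\appendix

\section{Auxiliary estimates}\label{app:A}

We first recall the theorems of Bernstein and Jackson and the inequalities of Markov and Nikolskii, in the forms needed below; see \cite{DL}.

\begin{lem}\label{lem:approx}
Let $\cI\subset[-C_0,C_0]$ be a compact interval of length at least $1/C_0$, and let $p\ge1$. The following hold with constants depending on $C_0$.
\begin{enumerate}
\item Let $f$ be holomorphic and bounded by $1$ within distance $1/C_0$ of $\cI$. Its Chebyshev coefficients on $\cI$ are bounded by $2$, and its Chebyshev partial sum $f_p$ of degree $p$ satisfies $\|f-f_p\|_{C^1(\cI)}\le Ce^{-cp}$.
\item Let $Q$ be a polynomial of degree at most $p$ with $|Q|\le1$ on $\cI$. Then $|Q|\le C$ and $|Q'|\le Cp^2$ at real points within distance $p^{-2}$ of $\cI$. The coefficients of $Q$, and the values of $Q$ and $Q'$ on any fixed bounded subset of $\mathbb C$, are bounded by $C^p$.
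\item A function with $\beta$-H\"older seminorm at most $1$ on $\cI$ is uniformly within $Cp^{-\beta}$ of a polynomial of degree at most $p$.
\item On an interval of any length $h$, a polynomial $Q$ of degree at most $p$ satisfies $\sup|Q^{(j)}|\le(2p^2/h)^j(p+1)h^{-1/2}\|Q\|_{L^2}$.
\end{enumerate}
\end{lem}

We also use the two-constants theorem \cite{Ransford}. If $f$ is holomorphic with $|f|\le1$ on a domain and $|f|\le\delta\le1$ on a segment inside it, then $|f(z)|\le\delta^{\omega(z)}$. Here $\omega$ is the harmonic measure of the segment in the slit domain.

\begin{lem}\label{lem:net}
We have $\log|\Theta_n|\le CL^2$.
\end{lem}

\begin{proof}
For $\|w\|\le L$, the function $u\mapsto e^{Y_t^k(u;w)}$ is holomorphic and bounded by $e^{CL}$ within distance $r/2$ of $\cU$. Let $\mathsf T_j$ be the Chebyshev polynomials of $\cU$. Lemma~\ref{lem:approx}(i) gives
\[
\dd_L(\theta,\tilde\theta)\le e^{CL}\Bigl(\|k-\tilde k\|_{C^1(\cX)}+e^{-cp}+\sum_{j\le p}\Bigl|\int_\cU\mathsf T_j\,(v-\tilde v)\Bigr|\Bigr).
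\]
Take $p=\lceil C'L\rceil$. Classify the parameters by the first $p+1$ Chebyshev coefficients of $k$ on $\cX$ and by the integrals $\int\mathsf T_jv$, $j\le p$, all rounded to precision $e^{-p}$. There are at most $e^{Cp^2}$ classes. For $C'$ large, each has $\dd_L$-diameter at most $1/n$. Choose one point from each nonempty class.
\end{proof}

\section{Proof of the moment bounds}\label{app:B}

In this appendix and the next, we work on the event
\begin{equation}\label{eq:Wbound}
\|W\|\le\log L_2,
\end{equation}
which has high probability. On it, $e^{|Y_t^k(u;W)|}\le L_2^C$ for all $k$, $t$ and $u$.

\begin{lem}\label{lem:driver}
With high probability, $\|W^{\hat\theta}-W\|\le CL^3\eps$.
\end{lem}

\begin{proof}
Let $\mathscr G_l$ be generated by $(W_s)_{s\le s_l}$ and $(\nu_i)_{i\le2bl}$. The difference of the two half-block averages of $X$ weights successive increments by $1/b,2/b,\dots,1,\dots,1/b$. The squares of these weights sum to $(2b^2+1)/(3b)$. Hence
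\[
Z_{l+1}=\Bigl(\int g\sigma\,dW-\frac12\int g\sigma^2ds+\nu\Bigr)^2-E[\nu^2].
\]
Here $g$ is deterministic, is supported in $[s_l,s_{l+1}]$ and has $\int g^2=1$. The variable $\nu$ is centered Gaussian with variance at most $3$, and is independent of $W$ and $\mathscr G_l$. The drift integral is bounded by $C\eps$.

The process $\sigma$ is bounded. It\^o's formula for the ratio in \eqref{eq:J} shows that its drift and diffusion coefficients are bounded too. Therefore $\bar Z_l=E[Z_{l+1}\mid\mathscr G_l]$ satisfies
\begin{equation}\label{eq:Z}
|\bar Z_l-\sigma_{s_l}^2|\le C\eps,\qquad E\bigl[e^{c|Z_{l+1}|}\bigm|\mathscr G_l\bigr]\le C.
\end{equation}

Put $a_l^\theta=\Sigma_{s_l}^\theta(\hat X)^2-\bar Z_l$, which is bounded and $\mathscr G_l$-measurable. By \eqref{eq:Z}, for $|\lambda|\le c$,
\[
E\exp\Bigl(\lambda\sum_la_l^\theta(Z_{l+1}-\bar Z_l)-C\lambda^2\sum_l(a_l^\theta)^2\Bigr)\le1.
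\]
Take $\pm\lambda$ to be a small constant and use Markov's inequality and Lemma~\ref{lem:net}. With high probability,
\[
2\Bigl|\sum_la_l^\theta(Z_{l+1}-\bar Z_l)\Bigr|\le\frac12\sum_l(a_l^\theta)^2+CL^2\qquad\text{for all }\theta\in\Theta_n.
\]
Choose $\theta^*\in\Theta_n$ with $\dd_L(\theta^*,\theta_0)\le1/n$, and let $\pi(\theta)$ denote the last term of $U_n(\theta)$. Expanding the squares in $U_n(\hat\theta)\le U_n(\theta^*)$ and using $m\asymp\eps^{-2}$ gives
\begin{equation}\label{eq:oracle}
\frac1{2m}\sum_l(a_l^{\hat\theta})^2+\pi(\hat\theta)\le\frac3{2m}\sum_l(a_l^{\theta^*})^2+\pi(\theta^*)+CL^2\eps^2.
\end{equation}

The increments of $X$ are sub-Gaussian, and the averaged noise has variance $\varsigma_n^2/b\le\eps^2$. So, with high probability, $|X_t-X_s|\le L\eps$ whenever $|t-s|\le4\eps^2$, and $\|\hat X-X\|\le2L\eps$. By \eqref{eq:lip}, \eqref{eq:modulus} and \eqref{eq:Z}, uniformly in $\theta$,
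\begin{equation}\label{eq:a}
\bigl|a_l^\theta-\bigl((\sigma_t^\theta)^2-\sigma_t^2\bigr)\bigr|\le CL\eps,\qquad t\in[s_l,s_{l+1}].
\end{equation}

On \eqref{eq:Wbound} we have $\|\log F^{\theta^*}(W)-X\|\le L/n$. The product $F_t^\theta(W)S_t^\theta(W)$ is the derivative of $z\mapsto F_t^\theta(W+z\mathbf 1_{\{t\}})$ at zero. Cauchy's estimate thus gives $\|S^{\theta^*}(W)-\sigma\|\le L/n$. By \eqref{eq:lip}, it follows that $\|\sigma^{\theta^*}-\sigma\|\le CL/n$. The right side of \eqref{eq:oracle} is therefore at most $CL^2\eps^2$.

The intervals $[0,s_1]$ and $[s_m,1]$ have total length at most $4\eps^2$. Applying \eqref{eq:a} to $\hat\theta$, we conclude that
\begin{equation}\label{eq:rho}
|W_0^{\hat\theta}|^2+\int_0^1(\rho_t^{\hat\theta}-1)^2dt\le CL^2\eps^2.
\end{equation}
For each fixed $\theta$, the martingale $N^\theta=\int(\rho^\theta-1)\,dW$ satisfies the exponential inequality
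\[
P\bigl(\|N^\theta\|\ge L^3\eps,\ \langle N^\theta\rangle_1\le CL^2\eps^2\bigr)\le2e^{-cL^4}.
\]
A union bound over $\Theta_n$, together with \eqref{eq:implied} and \eqref{eq:rho}, completes the proof.
\end{proof}

The next lemma bounds derivatives of a Wiener functional by its value. It rests on the classical fact that the logarithmic derivative of a polynomial is large only near its zeros. We apply this in many disjoint time windows, so that the probability of failing in all of them is small enough for a union bound over $\Theta_n$. Write $D_\alpha^\theta=M_\alpha^\theta-M_\alpha^{\theta_0}$.

\begin{lem}\label{lem:stability}
Fix $q\ge0$. With high probability, every $\theta\in\Theta_n$ admits a time $t\in(0,1]$ such that
\[
|D_\alpha^\theta(t)|\le L^{C|\alpha|}\bigl(|D_0^\theta(t)|+1/n\bigr)\qquad\text{for all }\alpha\in\mathbb N_0^{q+1}\text{ with }|\alpha|\le L.
\]
\end{lem}

\begin{proof}
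Let $N=\lceil L^3\rceil$ and $p=\lceil L\rceil$. Fix $\theta\in\Theta_n$ and $t\in\{1/N,2/N,\dots,1\}$, and put $\cI=[t-1/N,t]$.

We first construct directions that produce the derivatives of the kernel. For $0\le j\le q$, the Riesz representation theorem and Lemma~\ref{lem:approx}(iv) provide a function $g_j$ supported in $\cI$, with $0<\|g_j\|_{L^2}\le L^C$, such that
\[
\int Qg_j=(-1)^jQ^{(j)}(t)\qquad\text{for every polynomial $Q$ of degree at most }p.
\]
The Taylor polynomial of degree $p$ of $s\mapsto k(u-s)$ at $t$ has error at most $C(C/N)^{p+1}\le n^{-3}$ on $\cI$. Hence
\begin{equation}\label{eq:reproduce}
\Bigl|\int k(u-s)g_j(s)\,ds-k^{(j)}(u-t)\Bigr|\le n^{-2},\qquad k\in\cK,\ u\in\cU.
\end{equation}
Let $\bar g_j=g_j/\|g_j\|_{L^2}$, and set
\[
\xi_j=\int\bar g_j\,dW,\qquad W^{(j)}=W-\xi_j\int_0^\cdot\bar g_j(s)\,ds,\qquad
\phi_j^k(u)=\int k(u-s)\bar g_j(s)\,ds.
\]
Then $\xi_j$ is standard normal and independent of $W^{(j)}$. We have $W^{(j)}=W$ on $[0,t-1/N]$, and $|\phi_j^k|\le A/\sqrt N$.

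For $|\alpha|\le L$, consider the entire function
\begin{align*}
G_{\alpha j}(z)={}&\int_\cU k^{[\alpha]}(u-t)\,e^{Y_t^k(u;W^{(j)})+z\phi_j^k(u)}v(u)\,du\\
&-\int_\cU k_0^{[\alpha]}(u-t)\,e^{Y_t^{k_0}(u;W^{(j)})+z\phi_j^{k_0}(u)}v_0(u)\,du.
\end{align*}
It depends only on $W^{(j)}$, and $G_{\alpha j}(\xi_j)=D_\alpha^\theta(t)$. Let $Q_{\alpha j}$ be its Taylor polynomial of degree $p$ at zero. Call the window $\cI$ \emph{good} if, for all $j\le q$ and $|\alpha|\le L$, we have $|\xi_j|\le L$ and either $Q_{\alpha j}\equiv0$ or $\xi_j$ is at distance at least $L^{-q-3}$ from every complex zero of $Q_{\alpha j}$.

Given $W^{(j)}$, the last condition fails with probability at most $pL^{-q-3}$. Given $(W_s)_{s\le t-1/N}$, the window therefore fails to be good with probability at most
\[
(q+1)\bigl[(p+1)^{q+1}pL^{-q-3}+2e^{-L^2/2}\bigr]\le\tfrac12.
\]
Whether it is good is determined by $(W_s)_{s\le t}$. The probability that none of the $N$ windows is good is thus at most $2^{-N}$. Since $|\Theta_n|\,2^{-N}\to0$, with high probability every $\theta\in\Theta_n$ has a good window.

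Suppose that $\cI$ is good and that \eqref{eq:Wbound} holds. Writing the logarithmic derivative as a sum over the zeros gives
\[
|Q_{\alpha j}'(\xi_j)|\le pL^{q+3}|Q_{\alpha j}(\xi_j)|.
\]
Since $|\xi_j\phi_j^k|\le AL/\sqrt N\le1$, the remainder of the exponential series gives
\[
|G_{\alpha j}(\xi_j)-Q_{\alpha j}(\xi_j)|+|G_{\alpha j}'(\xi_j)-Q_{\alpha j}'(\xi_j)|\le C^{|\alpha|}L/p!\le C^{|\alpha|}/n.
\]
Let $\mathbf e_j$ be the unit multi-index in position $j$. By \eqref{eq:reproduce},
\[
\bigl|\,\|g_j\|_{L^2}G_{\alpha j}'(\xi_j)-D_{\alpha+\mathbf e_j}^\theta(t)\bigr|\le C^{|\alpha|}/n.
\]
The last three displays imply
\[
|D_{\alpha+\mathbf e_j}^\theta(t)|\le L^C\bigl(|D_\alpha^\theta(t)|+C^{|\alpha|}/n\bigr).
\]
Induction on $|\alpha|$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
The first assertion is Lemma~\ref{lem:driver}. Since $F_t^{\theta_0}(W)=J_t=F_t^{\hat\theta}(W^{\hat\theta})$, that lemma and \eqref{eq:Wbound} give
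\[
\sup_t|D_0^{\hat\theta}(t)|=\sup_t\bigl|F_t^{\hat\theta}(W)-F_t^{\hat\theta}(W^{\hat\theta})\bigr|\le L^4\eps.
\]
Lemma~\ref{lem:stability} holds for all points of $\Theta_n$ simultaneously, so it applies to $\hat\theta$.
\end{proof}

\section{Proof of the upper bounds for the kernel and the curve}\label{app:C}

We work on the intersection of \eqref{eq:Wbound} with the event of Theorem~\ref{thm:moments} for $q=2$. The arguments of this appendix are deterministic. On the interval $\cI=\cU-\tau\subset\cX$, define
\[
f(x)=e^{Y_\tau^{k_0}(x+\tau;W)}v_0(x+\tau),\qquad
\hat f(x)=e^{Y_\tau^{\hat k}(x+\tau;W)}\hat v(x+\tau).
\]
With $B=L_2^C$, both functions take values in $[1/B,B]$ and have $\beta$-H\"older seminorm at most $B$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $p=\lfloor c_0L/L_2\rfloor$, where $c_0$ is small. Then $B=e^{o(p)}$, and $C^p=n^{o(1)}$ for every fixed $C$. Since $\eps\le Cn^{-1/4}$, Theorem~\ref{thm:moments} gives
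\begin{equation}\label{eq:bivariate}
\Bigl|\int_\cI Q(\hat k,\hat k')\hat f-\int_\cI Q(k_0,k_0')f\Bigr|\le n^{-1/8}\le e^{-p}
\end{equation}
for every polynomial $Q$ of degree at most $2p$ with coefficients bounded by $C^p$.

\emph{Step 1: the range of $\hat k$.}
By \ref{K1}, \ref{K2} and the inverse function theorem, there is a constant $\delta>0$ with the following property. The inverse $\chi$ of $k_0$ extends holomorphically to the complex $2\delta$-neighbourhood of $k_0(\cI)$, takes values within $r/2$ of $\cI$, and satisfies $|k_0'\circ\chi|\ge1/(2A)$. The local inverses fit together because they agree on the real axis.

Let $\cI'$ be the closed real $\delta$-neighbourhood of $k_0(\cI)$. We claim that $\hat k(\cI)\subset\cI'$. Otherwise $\hat k$ is at distance at least $\delta/2$ from $k_0(\cI)$ on a subinterval of length $c$. The Chebyshev polynomial of degree $2p$ of $k_0(\cI)$ is at least $ce^{cp}$ at such values, at least $-1$ on $\mathbb R$, and at most $1$ on $k_0(\cI)$. Inserting it in \eqref{eq:bivariate} gives $ce^{cp}/B\le CB$, which is false.

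\emph{Step 2: $\hat k$ is nearly a translate of $k_0$.}
Put $\varphi=\chi\circ\hat k$ and $h=k_0'\circ\chi$. On $\cI$ we have
\[
\hat k=k_0\circ\varphi,\qquad k_0'-h(k_0)=0,\qquad \hat k'-h(\hat k)=k_0'(\varphi)(\varphi'-1).
\]
Let $h_p$ be the approximation of $h$ on $\cI'$ from Lemma~\ref{lem:approx}(i). Taking $Q(a,a')=(a'-h_p(a))^2$ in \eqref{eq:bivariate} gives $\int_\cI(\varphi'-1)^2\le e^{-cp}$. Hence there is a number $s$, with $|s|\le C$, such that
\begin{equation}\label{eq:translate}
|\varphi(x)-x-s|\le e^{-cp},\qquad x\in\cI.
\end{equation}

Now let $Q$ be a polynomial in one variable of degree at most $p_1=\lfloor c_1p\rfloor$, with $|Q|\le1$ on $\cI$. By Lemma~\ref{lem:approx}(i)--(ii), $Q\circ\chi$ is within $C^{p_1}e^{-cp}$ on $\cI'$ of a polynomial of degree $p$ whose coefficients are bounded by $C^p$. Choose $c_1$ small, and apply \eqref{eq:bivariate} and \eqref{eq:translate}. By homogeneity we obtain
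\begin{equation}\label{eq:lagmoments}
\Bigl|\int_\cI Q(x+s)\hat f(x)\,dx-\int_\cI Q(x)f(x)\,dx\Bigr|\le e^{-cp}\sup_\cI|Q|,\qquad\deg Q\le p_1.
\end{equation}

\emph{Step 3: the size of $s$.}
For this step only, make an affine change of variable, with a reflection if $s<0$. We may then assume that $\cI=[0,a]$, $s\ge0$, $a\ge c$ and $a+s\le1$. The change alters $|s|$ by a bounded factor. Define
\[
E_j(\sin^2\vartheta)=\Bigl(\frac{\sin j\vartheta}{j\sin\vartheta}\Bigr)^8.
\]
This is a polynomial of degree $4(j-1)$. It satisfies $0\le E_j(x)\le C(1+j^2x)^{-4}$ on $[0,1]$, and $E_j\ge1/2$ on $[0,cj^{-2}]$. With $j=\lfloor p_1/4\rfloor$, inequality \eqref{eq:lagmoments} gives
\[
cB^{-1}j^{-2}\le CBj^{-2}(1+j^2s)^{-3}+e^{-cp},
\]
and therefore $s\le CBp^{-2}$.

To improve this bound, let
\[
x_j=\frac{\int_0^1xE_j(x)\,dx}{\int_0^1E_j(x)\,dx}\asymp j^{-2},\qquad Q_j(x)=E_j(x)\Bigl(1-\frac x{x_j}\Bigr).
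\]
Then $\int_0^1Q_j=0$ and $|Q_j(x)|\le C(1+j^2x)^{-3}$ on $[0,1]$. Also $Q_j\ge1/4$ on $[0,c_2j^{-2}]$ for some $c_2>0$. Choose now $j\asymp p/\sqrt B$ such that $4j\le p_1$ and $s\le c_2j^{-2}$. H\"older continuity gives
\begin{align*}
\int_0^aQ_j(x)f(x)\,dx&=f(0)\int_0^1Q_j+O(Bj^{-2-2\beta}),\\
\int_s^{a+s}Q_j(x)\hat f(x-s)\,dx&=\hat f(0)\int_s^1Q_j+O(Bj^{-2-2\beta}).
\end{align*}
The first main term is zero. The second equals $-\hat f(0)\int_0^sQ_j\le-s/(4B)$. Thus \eqref{eq:lagmoments} implies
\[
|s|\le CB^2j^{-2-2\beta}\le L_2^CL^{-2-2\beta}.
\]

\emph{Step 4: conclusion.}
Since $s$ is small, $\hat k-k_0(\cdot+s)$ is holomorphic and bounded within distance $r/2$ of $\cX$. By \eqref{eq:translate} it is at most $Ce^{-cp}$ on $\cI$. The two-constants theorem extends this bound, with a smaller $c$, to the $r/4$-neighbourhood of $\cX$. This proves both assertions about $\hat k$, and also gives $\|\hat k-k_0\|_{C^1(\cX)}\le L_2^CL^{-2-2\beta}$.

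The assertion about $\hat v$ is trivial for $\beta=0$. For $\beta>0$ we have $|s|\le p^{-2}$. Let $Q$, of degree at most $p_1$, approximate $f-\hat f$ within $CBp^{-\beta}$. By \eqref{eq:lagmoments} and Lemma~\ref{lem:approx}(ii),
\[
\Bigl|\int_\cI Q\,(f-\hat f)\Bigr|\le CB^2(p^2|s|+e^{-cp})\le L_2^CL^{-2\beta}.
\]
Hence $\|f-\hat f\|_{L^2}^2\le CBp^{-\beta}\|f-\hat f\|_{L^2}+L_2^CL^{-2\beta}$, so that $\|f-\hat f\|_{L^2}\le L_2^CL^{-\beta}$. The exponential factors in $f$ and $\hat f$ differ by at most $L_2^CL^{-2}$. The bound for $\hat v-v_0$ follows.
\end{proof}

For power laws, the monomials in $k$ and $k'$ are powers of $x+\zeta$ with exponents in $\mathbb Z(H-\frac12)+\mathbb Z$. The influence of Diophantine approximation on polynomials along curves of this kind is known from \cite{CP}. We need only a direct construction with divided differences.

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
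Put $\gamma=\frac12-H_0\in(0,\frac12)$ and $\varrho=\hat\eta/\eta_0$. Let $\mu$ and $\hat\mu$ be the images of $f(x)\,dx$ and $\hat f(x)\,dx$ under $y=x+\zeta_0$ and $y=x+\hat\zeta$, respectively. They are supported in a fixed compact subset of $(0,\infty)$, and their masses lie in $[1/L,L]$. We have
\[
k_0^{p-i}(k_0')^i=\eta_0^p(-\gamma)^iy^{-p\gamma-i},
\]
and likewise for $\hat k$. By Corollary~\ref{cor:H}, replacing $\hat H$ by $H_0$ in the corresponding moment costs at most $C^pL^C\eps$. Theorem~\ref{thm:moments} therefore gives
\begin{equation}\label{eq:mellin}
\Bigl|\varrho^p\int y^{-p\gamma-i}\,d\hat\mu-\int y^{-p\gamma-i}\,d\mu\Bigr|\le L^{C(p+1)}\eps,\qquad0\le i\le p\le L.
\end{equation}

(i) Let $\gamma=a/d$ with positive integers $a,d$. The pairs $(p,i)=(a,a)$ and $(a+d,0)$ give the same exponent. Subtracting the two cases of \eqref{eq:mellin} yields $|\varrho^{a+d}-\varrho^a|\le L^C\eps$, which proves the claim.

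(ii) There is $\kappa>0$ such that, for large $K$, any $K$ consecutive multiples of $\gamma$ meet every open arc of length $K^{-\kappa}$ in $\mathbb R/\mathbb Z$. Indeed, Dirichlet's theorem gives coprime $a,d$ with $d\le K$ and $|d\gamma-a|\le1/K$. The non-Liouville condition forces $d\ge K^{2\kappa}$ for some $\kappa>0$. Any $d$ consecutive multiples of $\gamma$ lie within $1/d$ of $d$ distinct equally spaced points, so their gaps are at most $3/d$.

Take $K=\lceil(2L)^{1/(1+\kappa)}\rceil$ and $M=\lfloor K^{1+\kappa}\rfloor-1$. Then $4K\le L\le M$. Divide $[4K\gamma,4K\gamma+K]$ into $M+1$ equal intervals, numbered from $0$. In the interior of the $j$th, choose a point $\lambda_j=p_j\gamma+i_j$ with integers $p_j,i_j$ such that
\[
3K<p_j\le4K\quad\text{for even }j,\qquad 2K\le p_j<3K\quad\text{for odd }j.
\]
Then $0\le i_j\le2K\gamma+K\le p_j$, so \eqref{eq:mellin} applies to each pair $(p_j,i_j)$.

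The weights of the divided difference at $\lambda_0<\dots<\lambda_M$ alternate in sign and annihilate polynomials of degree less than $M$. Normalize them to numbers $c_j$ with $(-1)^jc_j>0$ and $\sum|c_j|=1$. By Taylor's formula in the variable $\lambda$, the function $h(y)=\sum_jc_jy^{-\lambda_j}$ satisfies
\[
|h(y)|\le e^{CK}(CK)^M/M!\le e^{-M}\le1/n
\]
on both supports, because $M/K\to\infty$.

Combine the cases $(p_j,i_j)$ of \eqref{eq:mellin} with weights $c_j$, multiply by $\varrho^{-3K}$, and subtract $\int h\,d\hat\mu$. This gives
\[
\Bigl|\sum_jc_j(\varrho^{p_j-3K}-1)\int y^{-\lambda_j}\,d\hat\mu\Bigr|\le L^{CK}\eps.
\]
Since $c_j$ has the sign of $p_j-3K$, every term has the sign of $\varrho-1$. Moreover $|\varrho^{p_j-3K}-1|\ge c|\varrho-1|$, and each integral is at least $e^{-CK}/L$. Therefore $|\varrho-1|\le L^{CK}\eps\le\exp(L^{1-c})\,\eps$.
\end{proof}

\section{Proof of the lower bounds}\label{app:D}

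We use the two-point method \cite{Tsybakov}. If two parameters give laws at total variation distance at most $1/2$, and values of $\psi$ at distance at least $2\delta_n$, then \eqref{eq:minimax} holds. The next lemma reduces the comparison of laws to a deterministic approximation problem. As in \cite{GG}, we enlarge the data to make the likelihood tractable. Here we reveal Brownian bridges.

\begin{lem}\label{lem:tv}
There are constants $R,c_*>0$ such that the following holds for large $n$. If $\theta,\tilde\theta\in\Theta$ satisfy $\int v=\int\tilde v$ and $\dd_R(\theta,\tilde\theta)\le c_*\eps$, then the laws of $(y_i)$ under $\theta$ and $\tilde\theta$ are at total variation distance at most $1/2$.
\end{lem}

\begin{proof}
Choose observation times $0=u_0<\dots<u_N=1$ with $h_l=u_l-u_{l-1}\in[\eps^2,2\eps^2)$. If $b=1$, these are all the observation times. Decompose
\[
W=B+\sum_{l=1}^N\xi_l\varphi_l,\qquad \varphi_l(t)=h_l^{-1/2}\int_0^t\mathbf 1_{[u_{l-1},u_l]}(s)\,ds.
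\]
The $\xi_l$ are independent standard normal variables. The process $B$ is independent of them and consists of Brownian bridges $B_l=B\mathbf 1_{[u_{l-1},u_l]}$. Put $\varpi_l=1+h_l^{-1/2}\|B_l\|$. Fix $K$ so that, for large $n$, the conditions
\begin{gather}
\|B\|\le1,\qquad\sum_l\varpi_l^2\le KN,\label{eq:goodB}\\
\|W\|\le K,\qquad\sum_l\xi_l^2\le KN,\qquad\max_lh_l^{1/2}|\xi_l|\le1\label{eq:goodW}
\end{gather}
hold together with probability at least $0.99$. Set $R=K+4$ and $\delta=c_*\eps$. The constants below may depend on $K$ but not on $c_*\le1$.

Fix $B$ satisfying \eqref{eq:goodB}. Under either parameter, $\xi\mapsto x=(X_{u_l})_{1\le l\le N}$ is a triangular bijection of $\mathbb R^N$, because $h_l^{-1/2}\partial X_{u_l}/\partial\xi_l\in[1/A,A]$. Let $w$ and $\tilde w$ be the driving paths with bridge part $B$ that produce a given $x$ under $\theta$ and $\tilde\theta$. Their difference is piecewise linear.

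\emph{One transition.}
Suppose that $\|w\|_{u_{l-1}}\le K$. At each node $u_j$ with $j<l$,
\[
\log F_{u_j}^{\tilde\theta}(\tilde w)=\log F_{u_j}^\theta(w)=\log F_{u_j}^{\tilde\theta}(w)+O(\delta).
\]
By \eqref{eq:Psi} and the discrete Gronwall lemma, $\|w-\tilde w\|_{u_{l-1}}\le C\delta$. Let $w^\circ$ and $\tilde w^\circ$ be the paths stopped at $u_{l-1}$. For $t\in[u_{l-1},u_l]$ and real $e$ with $\|e\|\le3$, put
\[
\Gamma_t(e)=\log F_t^\theta(w^\circ+e)-\log F_t^{\tilde\theta}(\tilde w^\circ+e).
\]
The difference $F_t^\theta(w^\circ+e)-F_t^{\tilde\theta}(\tilde w^\circ+e)$ is $O(\delta)$ for all complex $e$ with $\|e\|\le4$. By Cauchy's estimate, so are its first two derivatives in any unit direction when $\|e\|\le3$. In particular, $\Gamma_t$ is $C\delta$-Lipschitz. Since $w^\circ$ is constant after $u_{l-1}$, \eqref{eq:Y} gives
\[
\partial_tF_t^\theta(w^\circ)=-\tfrac12\,\partial_z^2F_t^\theta(w^\circ+z\mathbf 1_{\{t\}})\big|_{z=0},
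\]
and similarly for $\tilde\theta$. Thus $|\partial_t\Gamma_t(0)|\le C\delta$. Finally $\Gamma_{u_{l-1}}(0)=0$, where for $l=1$ we use $\int v=\int\tilde v$. Consequently
\begin{equation}\label{eq:Gamma}
|\Gamma_t(e)|\le C\delta(\|e\|+h_l).
\end{equation}

Let $g(z)=h_l^{-1/2}\log F_{u_l}^\theta(w^\circ+B_l+z\varphi_l)$, and define $\tilde g$ in the same way from $\tilde\theta$ and $\tilde w^\circ$. The two conditional laws of $h_l^{-1/2}x_l$ are the images of $N(0,1)$ under $g$ and $\tilde g$. Both maps have first derivative in $[1/A,A]$ and bounded second derivative. For $|z|\le h_l^{-1/2}$, the preceding bounds give $|g-\tilde g|\le C\delta(\varpi_l+|z|)$ and $|g'-\tilde g'|\le C\delta$. On this range, $\Upsilon=\tilde g^{-1}\circ g$ therefore satisfies
\begin{equation}\label{eq:transport}
|\Upsilon(z)-z|+|\Upsilon'(z)-1|\le C\delta(\varpi_l+|z|)\le Cc_*\le\tfrac12,
\end{equation}
provided $c_*$ is small. With $\phi$ the standard normal density, the squared Hellinger distance between the conditional laws is
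\begin{equation}\label{eq:hellinger}
\int\Bigl(\sqrt{\phi(z)}-\sqrt{\phi(\Upsilon(z))\Upsilon'(z)}\Bigr)^2dz\le C\delta^2\varpi_l^2+Ce^{-c/h_l}.
\end{equation}

\emph{The law of $(B,x)$.}
By \eqref{eq:goodB}, the right sides of \eqref{eq:hellinger} sum to at most $Cc_*^2+o(1)$. Let $P_B$ and $\tilde P_B$ be the two laws of $x$ given $B$. Let $Q_B$ use the transitions of $\tilde P_B$ as long as $\|w\|_{u_{l-1}}\le K$, and those of $P_B$ afterwards. Integrating out the coordinates from last to first shows that the Hellinger affinity of $P_B$ and $Q_B$ is at least $1-Cc_*^2-o(1)$. The measures $Q_B$ and $\tilde P_B$ agree on $\{\|w\|\le K\}$. Hence
\[
\|P_B-\tilde P_B\|_{\rm TV}\le2\|P_B-Q_B\|_{\rm TV}+P_B(\|w\|>K).
\]
After integration over $B$, the two laws of $(B,x)$ are at distance at most $Cc_*+0.02+o(1)$.

\emph{The noise.}
Given $(B,x)$, the vector $(y_i)$ is Gaussian with covariance $\varsigma_n^2$ times the identity. Its mean is $(\log F_{i/n}^\theta(w))_i$ under $\theta$ and $(\log F_{i/n}^{\tilde\theta}(\tilde w))_i$ under $\tilde\theta$. If $b=1$, the means coincide.

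If $b\ge2$, then $\varsigma_n^2\ge b^2/(4n)$. When $w$ satisfies \eqref{eq:goodB} and \eqref{eq:goodW}, the bounds \eqref{eq:Gamma} and \eqref{eq:transport} show that the means differ by at most $C\delta h_l^{1/2}(\varpi_l+|\xi_l|)$ at the observation times in $[u_{l-1},u_l]$. Their squared Euclidean distance is thus at most $C\delta^2b\le Cc_*^2\varsigma_n^2$. The conditional laws of $(y_i)$ are then at distance at most $Cc_*$.

Altogether, the laws of $(y_i)$ are at distance at most $Cc_*+0.03+o(1)$. It remains to take $c_*$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be as in Lemma~\ref{lem:tv}.

(i) Take $v=\tilde v=1$. The distance $\dd_R$ is at most a constant times the distance between the values of $(\eta,H)$. Lemma~\ref{lem:tv} therefore applies to two values separated by $c\,\eps$.

(ii) We match moments. Let $p=\lceil C'L\rceil$ with $C'$ large. By Lemma~\ref{lem:approx}(i), for $\|w\|\le R$ the function $u\mapsto e^{Y_t^k(u;w)}$ is within $1/n$ of a polynomial of degree less than $p$ on $[T_1,T_2+r/4]$.

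For the curve, let $\phi_1,\dots,\phi_{2p}$ be tent functions of height one on $2p$ equal subintervals of $\cU$. Put $g=cp^{-\beta}\sum_ja_j\phi_j$. The vectors $a\in[-1,1]^{2p}$ for which $g$ is orthogonal to all polynomials of degree less than $p$ form a nonempty polytope, cut out by $p$ linear equations. An extreme point has at least $p$ coordinates equal to $\pm1$, and then $\|g\|_{L^2}\ge cp^{-\beta}$. We have $1+g\in\cV$, $\int g=0$ and $\dd_R((k,1),(k,1+g))\le C/n$. Lemma~\ref{lem:tv} gives the claim.

For the kernel, let $s=cp^{-2-2\beta}$, and let $P_j$ be the orthonormal Legendre polynomials of $\cU$. Define
\[
v=1+\sum_{j=1}^pa_jP_j,\qquad a_j=\int_{T_2}^{T_2+s}P_j-\int_{T_1}^{T_1+s}P_j.
\]
Then $\int_\cU Q(u)v(u)\,du=\int_\cU Q(u+s)\,du$ for every polynomial $Q$ of degree at most $p$, including $Q=1$. Since $|P_j|\le C\sqrt j$ on $\cU$, Lemma~\ref{lem:approx}(ii) gives
\[
|a_j|\le Cs\sqrt j,\qquad\sup|v-1|\le Csp^2,\qquad\sup|v'|\le Csp^4.
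\]
The $\beta$-H\"older seminorm of $v$ is therefore at most $Csp^{2+2\beta}$, and $v\in\cV$ for $c$ small. Because $Y_t^{k(\cdot+s)}(u;w)=Y_t^k(u+s;w)$, we obtain
\[
\dd_R\bigl((k,v),(k(\cdot+s),1)\bigr)\le C/n.
\]
By \ref{K2}, the two kernels differ by at least $s/A$ in the supremum norm. Lemma~\ref{lem:tv} again gives the claim.

(iii) The idea is that continuing a power law once around infinity in the maturity variable multiplies it by a complex number of modulus one. For irrational $H$, repeated turns produce enough different multiples to imitate a change of $\eta$.

Fix $k(x)=\eta(x+\zeta)^{-\gamma}$ in $\cK$, with $\gamma=\frac12-H$ and $\eta$ interior to $\cI_\eta$. In the variable $z=z(u)=\log(u+\zeta)$,
\[
k(u-s)=\eta e^{-\gamma z}(1-se^{-z})^{-\gamma},\qquad
k'(u-s)=-\gamma\eta e^{-(\gamma+1)z}(1-se^{-z})^{-\gamma-1}.
\]
These functions are holomorphic and bounded on the half-plane $\Pi=\{\operatorname{Re}z>\frac12\log T_1\}$, uniformly in $s\in[0,1]$. The half-plane contains the segment $\mathcal Z=z(\cU)$.

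Let $\mathcal B$ be the Banach space of bounded complex functions of $(t,w)$, where $0\le t\le1$ and $\|w\|\le R$. Let $\cE(\lambda,z)\in\mathcal B$ be the function $\exp Y_t^{\lambda k}(u;w)$, continued by the formulas above. It is holomorphic and bounded on $\{|\lambda|<8\}\times\Pi$, and
\begin{equation}\label{eq:monodromy}
\cE(1,z+2\pi\mathrm ij)=\cE(\lambda_j,z),\qquad\lambda_j=e^{-2\pi\mathrm i\gamma j}.
\end{equation}
Let $N=\lfloor L^{3/10}\rfloor$, and consider those $n$ for which
\begin{equation}\label{eq:separation}
|\lambda_i-\lambda_j|\ge N^{-C},\qquad0\le i<j<N.
\end{equation}
If $H$ is non-Liouville, this holds for all large $n$. For any irrational $H$, it holds whenever $N$ is a large denominator of a convergent of $\gamma$, since then $\operatorname{dist}(j\gamma,\mathbb Z)\ge1/(2N)$ for $0<j<N$. It therefore holds for infinitely many $n$.

Put
\[
\Xi=\int_\cU\partial_\lambda\cE(1,z(u))\,du,\qquad
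\mathcal C=\Bigl\{\int_\cU\cE(1,z(u))g(u)\,du\Bigm|\|g\|_{C^1(\cU;\mathbb C)}\le n^{1/8}\Bigr\}.
\]
We claim that
\begin{equation}\label{eq:distance}
\operatorname{dist}(\Xi,\mathcal C)\le C2^{-N}.
\end{equation}
The set $\mathcal C$ is convex and balanced. By the Hahn--Banach theorem, the distance is the supremum of $|\Lambda\Xi|-\sup_{\mathcal C}|\Lambda|$ over linear functionals $\Lambda$ of norm at most one. It suffices to bound $|\Lambda\Xi|$ when $\sup_{\mathcal C}|\Lambda|\le\|\Xi\|\le C$.

Write $f=\Lambda\cE$. Testing with $g(u)=cn^{1/8}\,\overline{f(1,z(u))}$ gives $\int_\cU|f(1,z(u))|^2du\le Cn^{-1/8}$. Since $f(1,\cdot)$ is uniformly Lipschitz on $\mathcal Z$, it follows that $|f(1,z)|\le Cn^{-1/24}$ there.

The harmonic measure of $\mathcal Z$ in $\Pi\setminus\mathcal Z$, extended by one on $\mathcal Z$, is positive and superharmonic on $\Pi$. Outside a small disc about a point of $\mathcal Z$, it dominates a positive multiple of the Green function of $\Pi$ with pole at that point, by the minimum principle. It is therefore at least $c/N^2$ at $z+2\pi\mathrm ij$ for $z\in\mathcal Z$ and $0\le j<N$. The two-constants theorem and \eqref{eq:monodromy} give
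\[
|f(\lambda_j,z)|\le Ce^{-cL/N^2},\qquad z\in\mathcal Z,\quad0\le j<N.
\]
Interpolate $f(\cdot,z)$ at $\lambda_0,\dots,\lambda_{N-1}$. By \eqref{eq:separation}, the Lagrange polynomial is at most $N^{CN}e^{-cL/N^2}$ on $|\lambda|\le2$. This is less than $2^{-N}$ by the choice of $N$. Hermite's integral formula on the circle of radius $7$ bounds the interpolation error on the same disc by $C(3/6)^N$. Cauchy's estimate now gives $|\partial_\lambda f(1,z)|\le C2^{-N}$, which proves \eqref{eq:distance}.

Choose $g$ that achieves \eqref{eq:distance}, with a larger constant if necessary. For real $z$, both $\cE(1,z)$ and $\Xi$ take conjugate values at $w$ and $\bar w$. We may therefore replace $g$ by its real part. Evaluation at $(t,w)=(0,0)$ shows that $|\int g|\le C2^{-N}$, so we may also subtract the mean of $g$. Set
\[
\delta=\frac2\eta\exp(L^{1/4})\,\eps,\qquad\theta=((1+\delta)k,1),\qquad\tilde\theta=(k,1+\delta g).
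\]
Since $\eps\le Cn^{-1/4}$, we have $\delta\|g\|_{C^1}\to0$, and both parameters belong to $\Theta$. Taylor's formula in $\lambda$ gives
\[
\dd_R(\theta,\tilde\theta)\le C(\delta2^{-N}+\delta^2)=o(\eps).
\]
The two values of $\eta$ differ by $2\exp(L^{1/4})\,\eps$. Lemma~\ref{lem:tv} completes the proof.
\end{proof}

\end{document}
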